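# Fixed-Rate Universal Lossy Source Coding and Model Identification with Decoder Side Information: Blind Directions and the Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the encoder observes the whole source, a universal lossy code can identify the source distribution at almost no cost. We show that this fails in Wyner–Ziv coding, and we determine the cost. In our setting the alphabets are finite, the joint distribution of source and side information is unknown, and the decoder has a low-rate feedback link. Under Hamming distortion, at any positive rate and on large enough alphabets, the minimax distortion redundancy has exact order $n^{-1/3}$. A redundancy $\Delta$ and an identification error $\epsilon$ are jointly achievable, up to constants, if and only if $\Delta\gtrsim n^{-1/3}$ and $\Delta\epsilon^2\gtrsim 1/n$. For an arbitrary distortion measure, we give a single-letter necessary and sufficient condition for the cube-root law to hold near a regular source. The lower bounds allow unlimited training data, common randomness and any number of rounds.

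**Keywords:** universal source coding; joint coding and modeling; Wyner–Ziv coding; learning with rate constraints; minimax redundancy; partial monitoring

## 1. Introduction

Rissanen's work on lossless compression [3] tied the coding of an unknown source to the estimation of its distribution. Raginsky [2] carried this idea to fixed-rate lossy coding, using a short header to describe an estimated model. Silva and Derpich [1] proved that such a scheme exists exactly when the class of densities is $L_1$-totally bounded, and they reduced its construction to density estimation at zero rate. For regular parametric classes their header has $O(\log n)$ bits, and both the redundancy and the identification error are $O(n^{-1/2})$. They close by pointing to distributed learning and sensor networks.

These results depend on one terminal seeing complete samples. In a network, the part of the model that matters for compression is the dependence between terminals, which no terminal observes. The basic case is the problem of Wyner and Ziv [4], where the encoder sees $X^n$ and the decoder sees $Y^n$. Practical systems handle the unknown dependence with a feedback link [5]. We ask what it costs to learn the model while coding.

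The universal Wyner–Ziv codes of [6–8] assume that the channel from $X$ to $Y$ is known. Watanabe and Kuzuoka [9] let it be unknown and study the worst-case rate without feedback. Feedback gives universality in near-lossless coding [10,11], where the decoder recovers $X^n$ and thus sees complete samples. Second-order analyses of the lossy problem, such as [12], treat a known source. Without side information, finite-alphabet sources admit redundancy $O(n^{-1}\log n)$ [13], and the minimax redundancy under an almost-sure distortion constraint is $n^{-1/2}$ up to logarithms [14]. We know of no earlier minimax rate for Wyner–Ziv coding with an unknown joint distribution.

Estimation from compressed data has its own literature [15]. The closest result to ours is that of Hadar, Liu, Polyanskiy and Shayevitz [16]: estimating a correlation to accuracy $\epsilon$ takes $\Theta(\epsilon^{-2})$ bits. Their bound counts all transmitted bits. A Wyner–Ziv code already sends $nR$ bits, so that bound leaves open whether identification at accuracy $n^{-1/2}$ comes for free.

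### Contributions of This Work

Theorem 1 shows that, in certain *blind* directions of the model, the decoder's information is bounded by the code's excess over the distortion-rate function, rather than by its total rate. Theorem 2 gives a scheme with redundancy $O(n^{-1/3})$ for all sources. Theorem 3 characterizes the regular sources near which this rate is optimal. Theorem 4 finds such sources under Hamming distortion and gives the whole trade-off between coding and identification.

The exponent $1/3$ is familiar from partial monitoring [17,18], and our condition is modeled on the failure of local observability in [18]. Those lower bounds concern a player who picks one action per round. A block code need not work that way, and Theorem 1 supplies the missing converse. Its proof uses Kaspi's auxiliary variables [19]. It also takes from [16] a divergence inequality and the idea of reducing a local problem to a test against independence.

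Section 2 sets up the problem, and Sections 3–5 state the results. Sections 6 and 7 discuss them. Section 8 contains the proofs.

## 2. Preliminaries

### 2.1. Basic Definitions

Fix finite alphabets $\mathbb X,\mathbb Y,\hat{\mathbb X}$, a distortion measure $\rho:\mathbb X\times\hat{\mathbb X}\to[0,1]$ and a rate $R>0$. Logarithms are in base 2. We write $V$ for total variation, $\mathrm{KL}$ for relative entropy, $\|\cdot\|$ for the Euclidean norm and $\mathcal P(\cdot)$ for the probability simplex. Joint distributions are viewed as matrices, and $w^\top v$ is the vector $y\mapsto\sum_x w(x)v(x,y)$. Positive constants $c,C$ may change between lines. They never depend on the scheme, its block length, its memory or its feedback budget.

A *rule* is a map $u:\mathbb Y\to\hat{\mathbb X}$, and $\mathbb U$ is the set of rules. A *test channel* $W$ is a channel from $\mathbb X$ to $\mathbb U$, with *rows* $W_u=W(u|\cdot)$. For $(X,Y,U)\sim\mu(x,y)W(u|x)$, put
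$$I_\mu(W)=I(X;U|Y),\qquad d_\mu(W)=\mathbb E\rho(X,U(Y)).$$
By linearity, $d_v(W)$ is defined for every matrix $v$. The Wyner–Ziv distortion-rate function, in its convex form (see [9]), is
$$D_\mu(R)=\min\{d_\mu(W):I_\mu(W)\le R\}.\tag{1}$$
Minimizers are called *optimal*. We sometimes let several outputs of a channel carry the same rule. Merging them preserves $d_\mu$ and does not increase $I_\mu$.

### 2.2. Joint Coding and Modeling with Side Information and Training Data

Let $(X_i,Y_i)$, $i\le N=n+m$, be i.i.d. with unknown law $\mu$. The first $n$ pairs are to be coded, and the others are training data. The encoder sees $X^N$ and the decoder sees $Y^N$. Both see an independent random variable $\Omega$.

**Definition 1.** In an $(n,m,b)$ *scheme* $\mathcal C$, the terminals exchange bits. The next speaker and the stopping time are determined by $\Omega$ and the previous bits. Each bit is a function of these and the speaker's data. On every input, the encoder sends at most $nR$ bits and the decoder at most $b$ bits. The *transcript* $\Pi$ consists of $\Omega$ and all the bits. From $(\Pi,Y^N)$ the decoder produces a reproduction $\hat X^n$ and a model $\hat\mu$.

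Let $D_\mu(\mathcal C)=n^{-1}\sum_{i\le n}\mathbb E_\mu\rho(X_i,\hat X_i)$. The redundancy and the identification error over a class $\mathcal F$ are
$$\Delta(\mathcal C,\mathcal F)=\sup_{\mu\in\mathcal F}[D_\mu(\mathcal C)-D_\mu(R)]^+,\qquad \epsilon(\mathcal C,\mathcal F)=\sup_{\mu\in\mathcal F}\mathbb E_\mu V(\hat\mu,\mu).\tag{2}$$
Given sequences $m_n$ and $b_n$, let $\Delta_n^*(\mathcal F)$ be the infimum of $\Delta(\mathcal C,\mathcal F)$ over $(n,m_n,b_n)$ schemes. In lower bounds we assume $b<n$ and write
$$\gamma=\sqrt{(b+1)/n}.$$

### 2.3. Blind Directions and Hidden Ties

Call $\nu$ *regular* if all its entries are positive and $D_\nu(R)>\inf_{R'}D_\nu(R')$. For $w\in\mathbb R_+^{\mathbb X}$, let $\bar w(y)=\sum_x\nu(x|y)w(x)$ and
$$\phi_\nu(w)=\sum_{x,y}\nu(x,y)w(x)\log\frac{w(x)}{\bar w(y)},\qquad \rho_u(x)=\sum_y\nu(x,y)\rho(x,u(y)).\tag{3}$$
Then $I_\nu(W)=\sum_u\phi_\nu(W_u)$ and $d_\nu(W)=\sum_u\langle\rho_u,W_u\rangle$.

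**Lemma 1.** *Let $\nu$ be regular.*

*(i) There is a unique pair $s>0$, $\psi\in\mathbb R^{\mathbb X}$ such that $\sum_x\psi(x)=D_\nu(R)+sR$ and*
$$G_u(w):=\langle\rho_u-\psi,w\rangle+s\phi_\nu(w)\ge0\quad\text{for all }u\text{ and all }w\ge0.\tag{4}$$

*(ii) On $\mathcal P(\mathbb X)$, each $G_u$ either is bounded below by $c$ or has a unique zero $w_u$. In the second case $w_u$ is strictly positive and $G_u(w)\ge c\|w-w_u\|^2$.*

*(iii) Every nonzero row $W_u$ of an optimal channel is a multiple of $w_u$. At least two of these rows have different vectors $\rho_u$.*

We call the $w_u$ *contact vectors*. Every test channel satisfies
$$\sum_uG_u(W_u)=d_\nu(W)-D_\nu(R)+s\,(I_\nu(W)-R).\tag{5}$$

**Definition 2.** A matrix $v$ is a *blind direction* at $\nu$ if $\sum_yv(x,y)=0$ for every $x$, and $w_u^\top v=0$ for every contact vector. The source $\nu$ has a *hidden tie* if $d_v(W)\ne d_v(W')$ for some blind $v$ and two optimal channels $W,W'$.

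If $W$ is optimal and $v$ is blind, then replacing $\nu$ by $\nu+tv$ changes neither the law of $(U,X)$ nor that of $(U,Y)$. In particular, it preserves both marginals of the source and the rate of $W$. In a hidden tie, this invisible change decides which of two optimal channels is better.

## 3. Connection with Rate-Constrained Estimation

Let $P_\mu$ denote the law of the decoder's view $(\Pi,Y^N)$.

**Theorem 1.** *Let $\nu$ be regular and let $v$ be blind. There are $t_0,C_1,C_2>0$ such that every $(n,m,b)$ scheme satisfies, for $|t|\le t_0$,*
$$\mathrm{KL}(P_\nu\|P_{\nu+tv})\le C_1t^2\,n\,\big(D_\nu(\mathcal C)-D_\nu(R)+C_2\gamma\big).\tag{6}$$

**Corollary 1.** *Suppose also that $v\neq0$ and that $\mathcal F$ contains $\nu+tv$ for all small $|t|$. For large $n$, every scheme satisfies*
$$\epsilon(\mathcal C,\mathcal F)^2\,\big(\Delta(\mathcal C,\mathcal F)+\gamma\big)\ge c/n.\tag{7}$$

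Both statements are proved in Section 8.2.

**Remark 1.** On such a class, no scheme with vanishing redundancy and zero-rate feedback identifies the model at the parametric rate. If $|\mathbb Y|\ge2$, a nonzero blind direction exists exactly when the contact vectors do not span $\mathbb R^{\mathbb X}$. For example, every regular source has one when $|\mathbb X|>|\mathbb U|$.

## 4. Joint Coding and Modeling: The Cube-Root Law

### 4.1. Achievability

**Theorem 2.** *Let $\mathcal F=\mathcal P(\mathbb X\times\mathbb Y)$. There are $c,C,C_0>0$ with the following property. For large $n$ and every integer $k\in[n^{2/3},cn]$, some scheme with no training data and at most $C_0\log n$ feedback bits has*
$$\Delta(\mathcal C,\mathcal F)\le Ck/n,\qquad \epsilon(\mathcal C,\mathcal F)\le C/\sqrt k.\tag{8}$$

Section 8.3 gives the construction.

### 4.2. Main Result: A Necessary and Sufficient Condition

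Let $B_r(\nu)$ be the closed total variation ball of radius $r$. Below, $C_0$ is a sufficiently large constant depending on the alphabets.

**Theorem 3.** *Let $\nu$ be regular, let $m_n$ be arbitrary, and let $C_0\log n\le b_n=o(n^{1/3})$. Then*
$$\lim_{r\to0}\ \limsup_{n\to\infty}\ n^{1/3}\Delta_n^*(B_r(\nu))>0$$
*if and only if $\nu$ has a hidden tie.*

*Moreover, if there is a tie in direction $v$ and $\mathcal F$ contains $\nu+tv$ for all small $|t|$, then for large $n$ every scheme with $b<n$ satisfies*
$$\Delta(\mathcal C,\mathcal F)+\gamma\ge cn^{-1/3},\tag{9}$$
*with $c$ independent of $\mathcal F$.*

The proof is in Section 8.4.

**Remark 2.** The bound (9) places no requirement on $\hat\mu$, so it applies to coding alone. For a known source, Lemma 3 below gives redundancy $O(n^{-1/2}\log n)$ without feedback. The cube-root law therefore also holds against the $n$-order operational distortion-rate function used as the benchmark in [1,2].

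## 5. The Hamming Scenario

Fix $M\ge2$. On $\mathbb Z_M$ let $A'=A+Z_A$, where the independent noise has law $\frac12\mathbf 1\{z=0\}+\frac1{2M}$. Put $p=\mathbb P(Z_A\ne0)$. For $A\sim q$, let $\mathrm{err}(q)$ be the least error probability in guessing $A$ from $A'$, and let
$$\iota(q)=I(Z_A;A')=H(A')-H(A).$$
Concavity of entropy gives $\iota(q)\ge\frac12(\log M-H(q))$. Near the uniform law, guessing $A'$ is optimal and $\mathrm{err}(q)=p$. Hence $(p-\mathrm{err}(q))/\iota(q)$ attains a maximum $s_1>0$ at a nonuniform law $q_0$, and
$$\mathrm{err}(q)+s_1\iota(q)\ge p\quad\text{for all }q.\tag{10}$$
Put $R_M=\iota(q_0)$. For $M=2$, this is the endpoint of the time-sharing segment in the binary example of [4], and numerically $R_2\approx0.44$. Appendix A shows that $R_M\to\infty$.

A *component* is a uniform letter $(A,B)\in\mathbb Z_M\times\mathbb Z_2$ with side information $(A+Z_A,B+Z_B)$, where $Z_B$ is an independent Bernoulli$(\eta)$ variable. Let $\nu$ consist of two independent components. The distortion is the average of their two Hamming distortions. Let $v$ be the derivative of $\nu$ in the parameter $\eta$ of the first component. Then $\nu+tv$ is the source with that parameter changed to $\eta+t$.

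**Proposition 1.** *For small $\eta>0$ and every rate in $(0,2R_M)$, the source $\nu$ is regular and has a hidden tie in direction $v$.*

Optimal codes for this source describe only the $A$ coordinates. It is better to describe the one whose $B$ coordinate is more reliable, but the descriptions do not reveal which that is.

**Theorem 4.** *Let $\mathbb X=\mathbb Y=\hat{\mathbb X}$, let $\rho$ be Hamming distortion, and let $\mathcal F=\mathcal P(\mathbb X\times\mathbb Y)$.*

*(i) Given any $R>0$, choose $M$ with $R_M>R$. If $|\mathbb X|\ge4M$ and $b_n=o(n^{1/3})$, then for large $n$ every $(n,m_n,b_n)$ scheme satisfies*
$$\Delta(\mathcal C,\mathcal F)\ge cn^{-1/3},\qquad \Delta(\mathcal C,\mathcal F)\,\epsilon(\mathcal C,\mathcal F)^2\ge c/n.\tag{11}$$

*(ii) If $R<R_2$ and $|\mathbb X|\ge8$, then (11) holds whenever $b_n=o(n^{2/3})$.*

*(iii) If $b_n/n^{2/3}\to\infty$ and $m_n\ge n$, then $\Delta_n^*(\mathcal F)=o(n^{-1/3})$.*

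Sections 8.5 and 8.6 prove these two results.

## 6. Summary of the Results

- Theorems 2 and 4 determine, up to constants, the achievable pairs of redundancy and identification error under Hamming distortion. The optimal redundancy is $\Theta(n^{-1/3})$, and the best identification error at that redundancy is also $\Theta(n^{-1/3})$.
- Theorem 3 shows that, near regular sources, hidden ties are the only cause of this rate.
- On eight letters with $R<R_2$, logarithmic feedback already gives the best order possible with $o(n^{2/3})$ feedback bits. The exponent $2/3$ cannot be raised.

## 7. Conclusions

In point-to-point coding, describing the model is cheap because the encoder can estimate it alone. With decoder side information, the terminals must spend rate to acquire the model, and the bits that compress optimally may say nothing about part of it. This creates a polynomial cost even for a one-parameter class.

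Our results give orders on finite alphabets. The leading constant, the exact rate in the absence of hidden ties, and rates for nonparametric density classes remain open.

## 8. Proofs of Results

For a positive vector $a$ and a probability vector $w$, let $[aw]$ be their normalized entrywise product. If the ratios of the entries of $a$ are bounded, then $w\mapsto[aw]$ is Lipschitz. So is its inverse, which has the same form. Pinsker's inequality therefore gives
$$\|w-w'\|^2\le C\,\mathrm{KL}([aw]\,\|\,[aw']).\tag{12}$$
We write $\mathbf e$ for a uniform probability vector.

### 8.1. Lemma 1

**Proof.** The function $\phi_\nu$ is positively homogeneous, and it is convex by the log-sum inequality. Thus $D_\nu$ is convex. Let $-s$ be a subgradient at $R$. Regularity gives $s>0$, and
$$\min_W\,[d_\nu(W)+sI_\nu(W)]=D_\nu(R)+sR.$$
For $a\in\mathbb R_+^{\mathbb X}$, let $\Gamma(a)$ be the minimum of $\sum_u[\langle\rho_u,W_u\rangle+s\phi_\nu(W_u)]$ over nonnegative rows with sum $a$. This function is convex and positively homogeneous. A subgradient $\psi$ at the all-ones vector satisfies $\langle\psi,a\rangle\le\Gamma(a)$, with equality at that vector. This proves existence in (i).

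If $G_u$ has no zero on $\mathcal P(\mathbb X)$, compactness bounds it below. Otherwise let $w_u$ be a zero. Raising a vanishing coordinate $x$ to $\delta$ would change $G_u$ by $s\nu_X(x)\delta\log\delta+O(\delta)<0$. So $w_u$ is positive, and the gradient of $G_u$ vanishes there:
$$\psi(x)=\rho_u(x)+s\sum_y\nu(x,y)\log\frac{w_u(x)}{\bar w_u(y)}.\tag{13}$$
Substituting in (4) gives
$$G_u(w)=s\sum_y\nu_Y(y)\,\bar w(y)\,\mathrm{KL}\big([\nu(\cdot|y)w]\,\big\|\,[\nu(\cdot|y)w_u]\big).$$
Since $\bar w(y)\ge\min\nu$ on the simplex, (12) proves (ii).

For an optimal $W$, the right side of (5) is nonpositive, so every $G_u(W_u)$ vanishes. If all nonzero rows had the same $\rho_u$, a single rule would achieve $D_\nu(R)$ at rate zero, contradicting (5). This proves (iii). Finally, (13) for two rows with different $\rho_u$ determines $s$, and then $\psi$. ∎

### 8.2. Theorem 1 and Corollary 1

By Lemma 1(ii) and blindness,
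$$\|w^\top v\|^2\le C\,G_u(w)\qquad(u\in\mathbb U,\ w\in\mathcal P(\mathbb X)).\tag{14}$$
Also $v\mathbf e=0$ and $\mathbf e^\top v=0$, because $v$ preserves both marginals.

Both sides of (6) are averages over $\Omega$, so we may assume that the scheme is deterministic. For later use, we allow the encoder $\lceil\log|\mathbb X|\rceil$ extra bits. The inputs that produce a transcript $\pi$ form a product set $\mathcal A_\pi\times\mathcal B_\pi$.

Suppose the pairs are independent, though not necessarily identically distributed. Fix $i$, and reveal $\Pi$ together with exactly one of $X_j,Y_j$ for each $j\ne i$. Given the revealed letters, the hidden $X_j$ with $j\ne i$ are independent of the hidden $Y_j$. Hence the likelihood of the revealed information, given $(X_i,Y_i)=(x,y)$, is proportional to $f(x)g(y)$. On $\{\Pi=\pi\}$ the probability vectors $f,g$ are given by
$$f(x)\propto\mathbb P(X^N\in\mathcal A_\pi\mid X_i=x,\text{ revealed letters})\tag{15}$$
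and the symmetric formula. For the same reason, $X_i$ is independent of $Y^N$ given $Y_i$ and the revealed information.

For $S\not\ni i$, let $U_{i,S}$ consist of $\Pi$, the letters $X_j$ for $j\in S$, and the letters $Y_j$ for $j\notin S\cup\{i\}$. Denote its factors by $f_{i,S}$ and $g_{i,S}$.

Let $\mu=\nu+tv$, with $t_0$ small enough that $\mu\ge\nu/2$, and put
$$\tilde D_\mu=\frac1n\sum_{i\le n}\mathbb E_\mu\Big[\frac{\nu(X_i,Y_i)}{\mu(X_i,Y_i)}\rho(X_i,\hat X_i)\Big].$$

**Lemma 2.** *Order $\{1,\dots,N\}$ arbitrarily, and let $S_i$ be the set of predecessors of $i$. Under $\mu$,*
$$c\sum_{i=1}^N\mathbb E\|f_{i,S_i}^\top v\|^2\le n\big(\tilde D_\mu-D_\nu(R)+Ct^2+C\gamma\big).\tag{16}$$

**Proof.** Abbreviate $U_{i,S_i},f_{i,S_i},g_{i,S_i}$ to $U_i,f_i,g_i$. Independence of the pairs gives $I(X_i;U_i|Y_i)\le I(X_i;\Pi|X_{S_i},Y^N)$. These terms sum to at most $H(\Pi|Y^N)$. The same argument applies to the other terminal in the reverse order. Thus
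$$\sum_iI(X_i;U_i|Y_i)\le nR+C,\qquad\sum_iI(Y_i;U_i|X_i)\le b.\tag{17}$$
By (12),
$$\mathbb E\|f_i-\mathbf e\|^2\le C\,I(X_i;U_i|Y_i),\qquad \mathbb E\|g_i-\mathbf e\|^2\le C\,I(Y_i;U_i|X_i).\tag{18}$$
For a training letter, this already gives $c\,\mathbb E\|f_i^\top v\|^2\le sI(X_i;U_i|Y_i)$.

For coded letters, fix any matrix $\Psi$ with $\sum_y\Psi(x,y)=\psi(x)$. Let $q_f(x,y)\propto f(x)\mu(x,y)$, and define the uniformly bounded function
$$\ell_{u,f}(y)=\sum_xq_f(x|y)\left[\frac{\nu(x,y)\rho(x,u(y))-\Psi(x,y)}{\mu(x,y)}+s\log\frac{q_f(x|y)}{\mu(x|y)}\right].\tag{19}$$
Let the rule $u_i$ minimize $\ell_{u,f_i}(y)$ for every $y$, and put $\ell_i=\ell_{u_i,f_i}$. Given $(U_i,Y_i)$, the letter $X_i$ has law $q_{f_i}(\cdot|Y_i)$ and is independent of $\hat X_i$. Therefore
$$\mathbb E\ell_i(Y_i)\le\mathbb E\Big[\frac\nu\mu(X_i,Y_i)\rho(X_i,\hat X_i)\Big]+sI(X_i;U_i|Y_i)-D_\nu(R)-sR.\tag{20}$$

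To bound the left side from below, note that
$$\sum_yq_f(y)\ell_{u,f}(y)=\frac{G_u(f)+s(\phi_\mu(f)-\phi_\nu(f))}{\langle f,\nu_X\rangle}.$$
We have $\phi_\nu(f)=\sum_x\nu_Xf\log f-\sum_y\nu_Y\bar f\log\bar f$. Passing to $\mu$ only adds $t(f^\top v)/\nu_Y$ to $\bar f$, which stays bounded away from zero. Hence $|\phi_\mu(f)-\phi_\nu(f)|\le C|t|\,\|f^\top v\|$. By (14), the last display is at least $\frac12G_u(f)-Ct^2$.

The law of $Y_i$ given $U_i$ is proportional to $q_{f_i}(y)g_i(y)$. It is within $C\|g_i-\mathbf e\|$ of the $Y$-marginal of $q_{f_i}$. Consequently,
$$\mathbb E[\ell_i(Y_i)\mid U_i]\ge\tfrac12G_{u_i}(f_i)-Ct^2-C\|g_i-\mathbf e\|\max_y|\ell_i(y)|.\tag{21}$$
By (17), (18) and Cauchy–Schwarz, the expectations of the last term sum over $i\le n$ to at most $C\sqrt{nb}$. Combine (20) and (21), sum over coded letters, and add the bound for training letters. Then (14) and (17) give (16). ∎

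**Proof of Theorem 1.** Put $\mathcal E=n(D_\nu(\mathcal C)-D_\nu(R)+C_2\gamma)$ and $\Phi_i(S)=\mathbb E_\nu\|f_{i,S}^\top v\|^2$, with the factors computed under $\nu$. For large $C_2$, Lemma 2 at $t=0$ gives $\mathcal E\ge n\gamma\ge b$, and $\sum_i\Phi_i(S_i)\le C\mathcal E$ for every ordering.

*Step 1: a random set of letters.* Order the indices by independent uniform marks in $[0,1]$. Given that $i$ has mark $a$, each other index precedes it independently with probability $a$. Integrating over $a$ shows that, for some $a\in[\frac12,1]$,
$$\sum_i\mathbb E\,\Phi_i(S\setminus\{i\})\le C\mathcal E,\tag{22}$$
where $S$ contains each index independently with probability $a$.

*Step 2: reduction to a test against independence.* Let $\theta=\min\nu$, let $\upsilon$ be uniform on $\mathbb X\times\mathbb Y$, and write
$$\sigma=\upsilon-\frac{t}{a\theta}v=\upsilon\cdot(1+h).$$
For small $t_0$ we have $|h|\le\frac12$, and $\sigma$ is a distribution with uniform marginals. Form $O\subset S$ by keeping each index independently with probability $\theta$.

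Given $(S,O)$, let $P$ make the pairs independent, with law $\nu$ outside $S$, law $(\nu-\theta\sigma)/(1-\theta)$ on $S\setminus O$, and law $\sigma$ on $O$. Define $Q$ in the same way, but with $\upsilon$ on $O$. Averaging $P$ over $O$ gives $\nu^N$. Averaging $Q$ over $(S,O)$ gives $(\nu+tv)^N$. By convexity, it suffices to bound the mean divergence between the decoder's views under $P$ and $Q$.

Fix $(S,O)$ and put $T=(\Pi,Y_{O^c})$. All information quantities below are under $P$. The channel from $(X_O,Y_O)$ to $T$ is the same under both laws, so
$$\mathrm{KL}(P_{X_OY_OT}\|Q_{X_OY_OT})=I(X_O;Y_O).$$
Under $Q$, the product-set property makes $X_O$ and $Y_O$ independent given $T$. So the conditional divergence of $X_O$ given $(Y_O,T)$ is at least $I(X_O;Y_O|T)$. As in [16], the chain rule now gives
$$\mathrm{KL}(P_{Y_OT}\|Q_{Y_OT})\le I(X_O;Y_O)-I(X_O;Y_O|T)\le\sum_{i\in O}\big[I(X_i;Y_i)-I(X_i;Y_i|T_i)\big].\tag{23}$$
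Here $T_i$ consists of $T$, the $X_j$ with $j\in O$ and $j<i$, and the $Y_j$ with $j\in O$ and $j>i$.

*Step 3: one term of (23).* Let $\tilde f_i,\tilde g_i$ be the factors (15) of $T_i$, and put $\zeta=1+\tilde f_i^\top h\tilde g_i$. Then
$$P(x,y|T_i)=\tilde f_i(x)\tilde g_i(y)(1+h(x,y))/\zeta.$$
The $i$-th term of (23) therefore equals
$$\mathbb E\big[\mathrm{KL}(P_{X_i|T_i}\|\tilde f_i)+\mathrm{KL}(P_{Y_i|T_i}\|\tilde g_i)+\log\zeta\big].$$
The likelihood ratios in the two divergences are $(1+h\tilde g_i)/\zeta$ and $(1+\tilde f_i^\top h)/\zeta$. Comparison with $\chi^2$ bounds the divergences by $C\|h\tilde g_i\|^2$ and $C\|\tilde f_i^\top h\|^2$.

Let $P^i$ be $P$ with the law of pair $i$ replaced by $\upsilon$. Then $\zeta=P(T_i)/P^i(T_i)$, so $\mathbb E[1/\zeta]=1$. Hence
$$\mathbb E\ln\zeta=\mathbb E[\ln\zeta+1/\zeta-1]\le C\,\mathbb E(\zeta-1)^2.$$
Since $v\mathbf e=0$, we conclude that
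$$I(X_i;Y_i)-I(X_i;Y_i|T_i)\le Ct^2\,\mathbb E\big[\|\tilde f_i^\top v\|^2+\|\tilde g_i-\mathbf e\|^2\big].\tag{24}$$

*Step 4: summation.* The arguments for (17) and (18) give
$$\sum_{i\in O}\mathbb E\|\tilde g_i-\mathbf e\|^2\le C\sum_{i\in O}I(Y_i;T_i|X_i)\le C\,H(\Pi|X^N)\le Cb.$$

Under $P^i$, the law of $X_i$ given $T_i$ is $\tilde f_i$. Its law given $(T_i,X_{S\setminus\{i\}})$ is $f_{i,S\setminus\{i\}}$. Indeed, the only other hidden $X_j$ then lie outside $S$, where the pairs have law $\nu$ and $Y_j$ is revealed. Jensen's inequality and $P\le\frac32P^i$ yield
$$\mathbb E_P\|\tilde f_i^\top v\|^2\le\tfrac32\,\mathbb E_{P^i}\|f_{i,S\setminus\{i\}}^\top v\|^2.$$
Given $S$ and $i\in O$, the average of $P^i$ over the rest of $O$ is $\upsilon\otimes\nu^{N-1}\le\theta^{-1}\nu^N$. So the right side averages to at most $C\Phi_i(S\setminus\{i\})$. By (22)–(24), the divergence in (6) is at most $Ct^2(\mathcal E+b)\le C_1t^2\mathcal E$. ∎

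**Proof of Corollary 1.** Put $\delta=\Delta(\mathcal C,\mathcal F)+\gamma$ and $t=c_1/\sqrt{n\delta}$. Since $\delta\ge n^{-1/2}$, we have $\mu=\nu+tv\in\mathcal F$ for large $n$. For small $c_1$, (6) and Pinsker's inequality give $V(P_\nu,P_\mu)\le\frac12$. The triangle inequality then gives
$$\mathbb E_\nu V(\hat\mu,\nu)+\mathbb E_\mu V(\hat\mu,\mu)\ge\tfrac12V(\nu,\mu)\ge ct.\qquad∎$$

### 8.3. Theorem 2

In this subsection test channels may have up to $2|\mathbb U|$ outputs. Let $\omega(\mu,\mu')$ be the supremum over $W$ of $|I_\mu(W)-I_{\mu'}(W)|+|d_\mu(W)-d_{\mu'}(W)|$. We have
$$I_\mu(W)=H(U,Y)-H(Y)-H(U,X)+H(X).$$
Channels contract Hellinger distance, and $a^2\log a^2$ is Lipschitz on $[0,1]$. Hence
$$\omega(\mu,\mu')\le C\|\sqrt\mu-\sqrt{\mu'}\|.\tag{25}$$
Convexity and $0\le D_\mu\le1$ give, for $a\ge0$,
$$D_\mu(R)-D_\mu(R+a)\le a/R,\qquad |D_\mu(R)-D_{\mu'}(R)|\le(1+1/R)\,\omega(\mu,\mu').\tag{26}$$

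**Lemma 3.** *Given $W$, $k\le n$ and $\bar I\ge0$, the encoder can draw $U^k\sim W^k(\cdot|X^k)$ and send $\lceil k\bar I+C\sqrt n\log n\rceil$ bits so that the following holds. Whenever $I_\mu(W)\le\bar I$, the decoder recovers $U^k$ with probability at least $1-2/n$.*

**Proof.** We use the Poisson matching lemma [20] in its finite form. Let $\xi_a$ be i.i.d. exponential variables, and for a distribution $P$ let $a_P$ minimize $\xi_a/P(a)$. Then $a_P\sim P$, and $\mathbb P(a_Q\ne a\mid a_P=a)\le P(a)/Q(a)$.

Let $L$ be the message length, and index the common exponentials by pairs $(u^k,j)$ with $1\le j\le2^L$. The encoder selects a pair using $2^{-L}W^k(u^k|X^k)$ and sends $j$. The decoder selects among the pairs with this $j$, using
$$Q(u^k|y^k)\propto\max_F F^k(u^k|y^k),$$
where $F$ ranges over channels from $\mathbb Y$. Counting conditional types bounds the normalizing constant by $(k+1)^C$.

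The conditional error probability is thus at most $(k+1)^C2^{\sum_i\imath_i-L}$, where $\imath_i=\log[W(U_i|X_i)/\mathbb P_\mu(U_i|Y_i)]$. These variables are i.i.d. with mean $I_\mu(W)$, and they satisfy $\mathbb E2^{\imath_i}\le2|\mathbb U|$ and $\mathbb E2^{-\imath_i}\le1$. Chernoff's bound with parameter $n^{-1/2}$ completes the proof. ∎

**Lemma 4.** *Suppose that $k\le n/2$ letters have been handled with $L\le nR/2$ forward bits. Suppose the terminals have agreed on a channel $W$ that is independent of the remaining letters. For large $n$, the scheme can be completed with $O(\log n)$ more feedback bits so that, given $W$, the expected total distortion of the remaining letters is at most*
$$(n-k)d_\mu(W)+C\big[L+(n-k)I_\mu(W)-nR\big]^++Cn^{3/5}\log^2n.\tag{27}$$

**Proof.** Apply Lemma 3 to three blocks, with fresh common randomness for each. The first two have lengths $k_1=\lceil n^{3/5}\rceil$ and $k_2=\lceil n^{4/5}\rceil$, and the third contains the rest. Start with $\bar I_1=\log|\mathbb X|$.

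After block $j\in\{1,2\}$, exchange the type of $X$ and the joint type of the decoded $(U,Y)$ on that block. These give a plug-in estimate of
$$I_\mu(W)=H(U|Y)-\sum_x\mu_X(x)H(W(\cdot|x)).$$
By Hoeffding's inequality, its error is at most $Ck_j^{-1/2}\log^2n$, except with probability $O(1/n)$. Let $\bar I_{j+1}$ be the estimate plus this margin, clipped to $[0,\log|\mathbb X|]$. Outside an event of probability $O(1/n)$, the bounds $\bar I_j$ are valid and the three blocks call for at most $(n-k)I_\mu(W)+Cn^{3/5}\log^2n$ bits.

If the last message would exceed the budget, shorten the third block until it fits. All earlier messages take at most $nR/2+o(n)$ bits, so this happens only when $\bar I_3\ge R/3$. Each dropped letter then saves at least $R/3$ bits and adds at most 1 to the distortion. Decoding failures add $O(1)$ in expectation. ∎

**Proof of Theorem 2.** The encoder sends $X^k$ uncoded, and the decoder returns the joint type $\hat\mu$. Both choose the same optimal channel $W$ for $\hat\mu$ and apply Lemma 4. We have
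$$\mathbb E\|\sqrt{\hat\mu}-\sqrt\mu\|^2\le\mathbb E\chi^2(\hat\mu\|\mu)\le|\mathbb X||\mathbb Y|/k,$$
which gives the identification bound. By (25) and (26), both $[d_\mu(W)-D_\mu(R)]^+$ and $[I_\mu(W)-R]^+$ have mean at most $C/\sqrt k$. So (27) bounds the redundancy by
$$C\big(k/n+k^{-1/2}+n^{-2/5}\log^2n\big)\le Ck/n.\qquad∎$$

### 8.4. Theorem 3

**A hidden tie implies (9).** Let $W,W'$ be optimal, with $\kappa=d_v(W')-d_v(W)>0$. Put $\mu_\pm=\nu\pm tv$ with $t>0$, and $\delta=\Delta(\mathcal C,\mathcal F)+\gamma$. Both channels keep their rate under $\mu_\pm$. Using $W$ for $\mu_+$ and $W'$ for $\mu_-$ gives
$$D_{\mu_+}(R)+D_{\mu_-}(R)\le2D_\nu(R)-\kappa t.\tag{28}$$

The left side of (16) is nonnegative. Averaging over $\Omega$ gives $\tilde D_{\mu_\pm}\ge D_\nu(R)-Ct^2-C\gamma$. Also,
$$D_{\mu_\pm}(\mathcal C)=\tilde D_{\mu_\pm}\pm\frac tn\sum_{i\le n}\mathbb E_{\mu_\pm}\Big[\frac{v}{\mu_\pm}(X_i,Y_i)\rho(X_i,\hat X_i)\Big].$$

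Fix $i$, and let the encoder append $X_i$ to its messages, as Section 8.2 allows. Theorem 1 shows that the laws of $(X_i,Y_i,\hat X_i)$ under $\nu$ and $\mu_\pm$ are within $Ct\sqrt{n\delta}$ in total variation. Since $n\delta\ge1$, each expectation above is within $Ct\sqrt{n\delta}$ of its value at $t=0$. Those values cancel when the two signs are added, so
$$D_{\mu_+}(\mathcal C)+D_{\mu_-}(\mathcal C)\ge2D_\nu(R)-C\gamma-Ct^2\sqrt{n\delta}.\tag{29}$$

Subtracting (28) gives $C\delta\ge\kappa t-Ct^2\sqrt{n\delta}$. Take $t=c_1/\sqrt{n\delta}$ with $Cc_1\le\kappa/2$. Since $\delta\ge n^{-1/2}$, this choice is admissible for large $n$. It gives $\delta^{3/2}\ge cn^{-1/2}$, which is (9). As $\gamma=o(n^{-1/3})$, the limit in the theorem is positive.

**Without a hidden tie the limit is zero.** Let the linear map $\mathsf T$ send a matrix $z$ to its $X$-marginal and all the vectors $w_u^\top z$. Its kernel is the space of blind directions. Fix a small $\tau>0$. The constants below do not depend on $\tau$.

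*Step 1: stability.* We claim that some $r\in(0,\tau^2]$ has the following property. If $\mu,\mu'\in B_r(\nu)$, $z=\mu-\mu'$, and $W'$ is optimal for $\mu'$, then
$$I_\mu(W')-R\le C\xi,\qquad d_\mu(W')-D_\mu(R)\le C\xi,\qquad \xi:=\|\mathsf Tz\|+\tau\|z\|.\tag{30}$$

Let $W$ be optimal for $\mu$. By compactness and (26), as $r\to0$ the channels $W,W'$ are uniformly close to channels $W_0,W_0'$ that are optimal for $\nu$. The gradient of $I_\mu(W)$ in $\mu$ has entries
$$\sum_uW(u|x)\log\frac{W(u|x)}{\mathbb P_\mu(u|y)},$$
which are jointly continuous in $(\mu,W)$ for positive $\mu$. At $(\nu,W_0)$ and $(\nu,W_0')$ this gradient annihilates blind directions, so its value on $z$ is $O(\|\mathsf Tz\|)$. For small $r$, it follows that $|I_\mu-I_{\mu'}|\le C\xi$ at both $W$ and $W'$. This gives the first bound in (30).

For the second, write
$$d_\mu(W')-d_\mu(W)=[d_{\mu'}(W')-d_{\mu'}(W)]+[d_z(W')-d_z(W)].$$
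The first bracket is at most $D_{\mu'}(R)-D_{\mu'}(R+C\xi)\le C\xi$. Since there is no hidden tie, $z\mapsto d_z(W_0')-d_z(W_0)$ annihilates blind directions. So the second bracket is also at most $C\xi$ for small $r$.

*Step 2: a cheap probing channel.* Start from an optimal channel for $\nu$. By Lemma 1 it has positive rows $u_1,u_2$ with $\rho_{u_1}(x_0)\ne\rho_{u_2}(x_0)$ for some $x_0$. For each contact vector, add a new output with rule $u$ and row $\tau w_u$. Subtract the sum of the new rows from row $u_1$. Then transfer mass $O(\tau)$ between rows $u_1$ and $u_2$ at $x_0$ to restore the distortion $D_\nu(R)$.

The new rows contribute zero to (5). The two altered rows contribute $O(\tau^2)$, since each $G_u$ is smooth with zero gradient at its positive zeros. By (25) and (26), the resulting channel $W^\tau$ satisfies, throughout $B_r(\nu)$,
$$I_\mu(W^\tau)\le R+C\tau^2,\qquad d_\mu(W^\tau)\le D_\mu(R)+C\tau^2.$$

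*Step 3: the scheme.* Send $k_0=\lceil\tau n^{2/3}\rceil$ letters uncoded, obtaining a joint type $\hat\mu_0$. Code the next $k'=\lceil\tau^{-3/2}n^{2/3}\rceil$ letters with $W^\tau$, using Lemma 3. Exchange the resulting types.

The joint frequencies of the new outputs and $Y$, divided by $\tau$, estimate the vectors $w_u^\top\mu$. Together with the type of $X$, they give an estimate $\hat{\mathsf T}$ of $\mathsf T\mu$ with mean error at most $C(\tau k')^{-1/2}$. Choose $\mu'\in B_r(\nu)$ to minimize $\|\mathsf T\mu'-\hat{\mathsf T}\|+\tau\|\mu'-\hat\mu_0\|$. The triangle inequality gives
$$\mathbb E\xi\le C\big((\tau k')^{-1/2}+\tau k_0^{-1/2}\big)\le C\tau^{1/4}n^{-1/3}.$$
Finish by Lemma 4 with an optimal channel for $\mu'$. By (30), the total excess distortion is at most
$$C(k_0+k'\tau^2+n\,\mathbb E\xi)+o(n^{2/3})\le(C\tau^{1/4}+o(1))\,n^{2/3}.$$
Letting $\tau\to0$ proves the claim. ∎

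### 8.5. Proposition 1

**Proof.** Put $s_2=(1-\eta)s_1$ and $\Lambda=\eta+(1-\eta)p$. Take $\eta<1/(M+1)$ so small that $s_2\,\mathrm{kl}(\frac1{M+1}\|\eta)\ge2$, where $\mathrm{kl}$ is binary relative entropy.

*One component.* Give $(A,B)$ an arbitrary law. Let $Y$ be its side information, $Z=(Z_A,Z_B)$, and $\pi=\mathbb P(Z_B=1|Y)$. Then
$$I(Z;Y)=I(Z_B;Y)+I(Z_A;A'|B).$$
If $\pi\le1/(M+1)$, some best guess of $(A,B)$ assumes $Z_B=0$, because $(1-\pi)/M\ge\pi$. The best rule that always makes this assumption has error probability $\eta+(1-\eta)\mathbb E\,\mathrm{err}(P_{A|B})$. Any other rule gains at most
$$\mathbb P\big(\pi>\tfrac1{M+1}\big)\le\tfrac{s_2}2\,\mathbb E\,\mathrm{kl}(\pi\|\eta)=\tfrac{s_2}2I(Z_B;Y).$$
Applying (10) conditionally on $B$, we obtain for every rule
$$\mathbb P(\text{error})+s_2I(Z;Y)\ge\Lambda+\tfrac{s_2}2I(Z_B;Y).\tag{31}$$

*Two components.* Now let $X=(X^1,X^2)$ have any law $w$. Since the noises are independent,
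$$I(Z;Y)=I(Z^1;Y^1|Y^2)+I(Z^2;Y^2|Y^1)+I(Z^1;Z^2|Y).$$
Apply (31) to each component, conditionally on the other component's side information. With $s=s_2/2$,
$$\mathbb E\rho(X,u(Y))+sI(Z;Y)\ge\Lambda+\tfrac s2\sum_{j=1}^2I(Z_B^j;Y)+sI(Z^1;Z^2|Y).\tag{32}$$
The left side equals $|\mathbb X|(\langle\rho_u,w\rangle+s\phi_\nu(w))$. Thus (4) holds with $\psi\equiv\Lambda/|\mathbb X|$, and $D_\nu(R)\ge\Lambda-sR$.

*Optimal channels.* Take $\alpha\in[0,1]^2$ with $(\alpha_1+\alpha_2)R_M=R$. Independently for each $j$, with probability $\alpha_j$ output $A^j$ minus an independent variable of law $q_0$, and estimate $A^j$ by the Bayes rule. Copy every other coordinate from $Y$. This channel $W^\alpha$ has rate at most $R$ and distortion $\Lambda-sR$. Hence $D_\nu(R)=\Lambda-sR$ on $[0,2R_M]$. For $0<R<2R_M$, the source is regular, $(s,\psi)$ is the pair in Lemma 1, and every $W^\alpha$ is optimal.

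*The tie.* At a contact vector, (32) forces $Z_B^1$ to be independent of $Y$. The channels on the other three coordinates are invertible, so $w$ does not depend on the coordinate $B^1$. Summing $\nu$ over that coordinate removes its dependence on the first parameter $\eta$. Thus $w^\top v=0$. The $X$-marginal is fixed, so $v$ is blind. Finally,
$$d_v(W^\alpha)=\tfrac12(1-p+\alpha_1s_1R_M),$$
and $\alpha_1$ ranges over a nondegenerate interval. ∎

### 8.6. Theorem 4

**Proof.** (i) Let $\mu_t=\nu+tv$ be the source of Proposition 1. Let $J$ be uniform on $\{1,2\}$ and independent of it. The pair $((J,X^J),(J,Y^J))$ defines a source $\lambda_t$ on $4M$ letters.

First, $D_{\lambda_t}(R)\le D_{\mu_t}(2R)$. To see this, take an optimal auxiliary $U$ for $\mu_t$. When $J=j$, let the encoder simulate the other component and output $(j,U,Y^{3-j})$. This preserves the distortion. Since $X^1$ and $X^2$ are independent given $Y$, the rate is
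$$\tfrac12\sum_jI(X^j;U|Y)\le\tfrac12I(X;U|Y)\le R.$$

Next, turn an $(n,m,b)$ scheme $\mathcal C$ for $\{\lambda_t\}$ into an $(\lceil n/2\rceil,n+m,b)$ scheme $\mathcal C'$ of rate $2R$ for $\{\mu_t\}$. Draw the labels from common randomness. Fill successive positions labeled $j$ with the $j$-th components of successive letters, taking coded letters before training letters. Run $\mathcal C$ on the resulting sequence.

On average, only $O(\sqrt n)$ components of coded letters are left without a reproduction. Hence
$$\Delta(\mathcal C',\{\mu_t\})\le\Delta(\mathcal C,\mathcal F)+O(n^{-1/2}).$$
Both families are affine in $t$. Projecting the estimated model onto $\{\lambda_t\}$ therefore gives $\epsilon(\mathcal C',\{\mu_t\})\le C\epsilon(\mathcal C,\mathcal F)$.

Since $\gamma=o(n^{-1/3})$, (9) proves the first bound in (11). That bound absorbs both $\gamma$ and the $O(n^{-1/2})$ term, so (7) proves the second.

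(ii) Appendix B shows that, for $M=2$, the bounds (7) and (9) hold with $\gamma=b/n+n^{-1/2}$. The same reduction applies.

(iii) The decoder sends the $Y$ letters of $k=\min\{n,\lfloor b_n/(2\lceil\log|\mathbb Y|\rceil)\rfloor\}$ training pairs, and the encoder returns their joint type. Continue as in Theorem 2, with no coded letters used and $L=O(\log n)$. The redundancy is at most $C(k^{-1/2}+n^{-2/5}\log^2n)=o(n^{-1/3})$. ∎

## Appendix A. Proof That $R_M\to\infty$

Let $q=q_0$, $q_*=\max_aq(a)$ and $K=\log M-H(q)\le2R_M$. Let $\beta$ be the fraction of letters with $Mq(a)<q_*$. Comparing the Bayes rule with copying gives
$$0<p-\mathrm{err}(q)\le\frac1{2M}\sum_a\big(q_*-Mq(a)\big)^+\le\beta q_*/2.$$
Testing a point mass gives $s_1\ge p/H(Z_A)\ge(1-o(1))/\log M$. Therefore
$$K\le(1+o(1))\,\beta q_*\log M.\tag{A1}$$

Suppose that $K$ is bounded along a subsequence. Data processing gives $K\ge q(T)\log(M/|T|)-1$ for every nonempty set $T$, so $q_*\to0$. The Hellinger lower bound $K\ge\beta(1-\sqrt{q_*})^2$ and (A1) then give $q_*\ge1/(3\log M)$ eventually. Hence
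$$K\ge q_*\log(Mq_*/e)=(1-o(1))\,q_*\log M,$$
and (A1) forces $\beta\to1$. The set $T=\{a:Mq(a)\ge q_*\}$ has $q(T)\ge1-q_*$ and $|T|/M=1-\beta$. Thus $K\to\infty$, a contradiction. ∎

## Appendix B. Larger Feedback Budgets for $M=2$

We choose $\Psi$ in (19) so that, at $t=0$, $\ell_{u,w_u}(y)=0$ for every contact vector and every $y$.

Equality in (32) makes the components independent given $Y$. The channel is a positive product channel, so $w_u$ is a product law. In each component, $B$ is uniform and independent of $A$, and the law of $A$ attains equality in (10). That law is uniform, $q_0$, or the reflection of $q_0$. Indeed, a nonuniform equality case has a constant Bayes rule, and Lemma 1(ii) allows only one contact vector per rule.

Apart from its $\Psi$ term, $\ell_{u,w_u}(y)$ is therefore a sum of two functions, each depending on one component's bit $A'$. If $A$ is uniform, this function and $\mathbb P(Z_A=1|A')$ are both constant. If $A$ is biased, $\mathbb P(Z_A=1|A')$ is nonconstant. As $A'$ is binary, subtracting a suitable multiple $\kappa_0$ of it makes the first function constant. By symmetry, the same $\kappa_0$ works for both biases and both components. With $z=y-x$, set
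$$\Psi(x,y)=\nu(x,y)\Big(\Lambda+\kappa_0\sum_{j=1}^2\big(\mathbf 1\{z_A^j=1\}-p\big)\Big).$$
Then $\sum_y\Psi(x,y)=\psi(x)$, and $\ell_{u,w_u}$ is constant in $y$. Its mean is proportional to $G_u(w_u)=0$, so it vanishes.

The function $\ell$ is bounded, and it is smooth in $(t,f)$ near $(0,w_u)$. Lemma 1(ii) now gives, for every $u$ and $f$,
$$\max_y|\ell_{u,f}(y)|\le C\big(\sqrt{G_u(f)}+|t|\big).$$
The last term of (21) is thus at most $\frac14G_{u_i}(f_i)+Ct^2+C\|g_i-\mathbf e\|^2$ in absolute value. By (17) and (18), Lemma 2 holds with $\gamma=b/n+n^{-1/2}$. The proofs of (6), (7) and (9) use $\gamma$ only through that lemma and the inequalities $n\gamma\ge b+1$ and $\gamma\ge n^{-1/2}$. They apply unchanged. ∎
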